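# Sharp Signal Exponents for Structure Discovery in Partially Linear Models with Many Active Variables and Uniform Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure discovery sorts the covariates of a partially linear model (PLM) into linear, nonlinear and null variables. We determine, up to factors $n^{o(1)}$, the signal strengths needed to do this with false discovery rate (FDR) control and full power. We assume independent uniform covariates, Gaussian noise, additive Sobolev components of integer order at least two, and dimension $n^\gamma$ with $\gamma>1$. There are about $\rho n$ linear and $n^\nu$ nonlinear variables, with $\rho,\nu<1$. The two groups inflate the effective noise variance by explicit powers of $n$, and the two factors multiply. When $\rho>0$, the threshold for nonlinear discovery jumps as the smallest slope crosses the threshold for linear discovery. The lower bounds hold for every procedure. A knockoff filter based on exhaustive search attains them.

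## Introduction

A PLM lets some covariates act through slopes and others through unknown functions. The two groups are seldom known in advance, and penalized methods for finding them were developed by Zhang, Cheng, and Liu (2011) and Li, Wang, and Nettleton (2019). Wang et al. (2025) proposed KI-LAND, which adds FDR control by means of knockoffs (Barber and Candès 2015; Candès et al. 2018; Dai, Lyu, and Li 2023). With $n$ observations, $d$ covariates and smoothness $\alpha$, their power theorem asks that slopes and nonlinear components exceed, respectively,

$$\sqrt{(\log d)/n}\qquad\text{and}\qquad n^{-\alpha/(2\alpha+1)}+\sqrt{(\log d)/n}\tag{1}$$

by a slowly diverging factor. Their analysis treats the two parts of the response separately, and the numbers of active variables enter only through eigenvalue and incoherence conditions. We ask how far (1) can be lowered, and how many active variables it can tolerate.

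Earlier minimax results address parts of this question. In additive white noise models, selection and detection are governed by the testing rate $n^{-2\alpha/(4\alpha+1)}$ (Butucea and Stepanova 2017; Kotekal and Gao 2024). When consistent estimation is possible, the costs of sparsity and of roughness add (Raskutti, Wainwright, and Yu 2012; Yu, Levine, and Cheng 2019).

The closest work concerns linear regression with $s$ nonzero slopes. Verzelen (2012) showed that the necessary signal grows like $\exp\{Cs\log(d/s)/n\}$, with an unspecified constant $C$. Reeves and Gastpar (2013) showed that, when $s,n,d$ are proportional, recovery at high signal-to-noise ratio is governed by the excess $n-s$. These results do not say what unresolved linear variables do to the discovery of nonlinear ones.

Our contributions, under Assumptions 1 and 2 below, are as follows.

i) *A product law and a jump.* With $s_L$ linear and $s_N$ nonlinear variables, the effective noise variance is

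$$n^{o(1)}\left(\frac d{s_L}\right)^{2s_L/(n-s_L)}\left(1+\frac{s_N^{2\alpha+1}}{n^{2\alpha}}\right).\tag{2}$$

Linear discovery needs the parametric rate at this noise level. Nonlinear discovery needs the testing rate at this level, unless all slopes are above their own threshold. In that case the factor involving $s_L$ disappears.

ii) *A method for lower bounds.* Given the design, unresolved linear variables form a mixture with exponentially many narrow components. We prove that nearly maximal entropy makes such a mixture smooth in all directions, once a small fraction of the slopes is given a Gaussian prior. This turns an entropy estimate into a lower bound at the nonparametric testing rate.

## Methodology

### Problem Setup

Fix an integer $\alpha\ge2$; KI-LAND uses $\alpha=2$. Let $\ell(x)=\sqrt{12}(x-\frac12)$ and

$$\mathcal G=\Big\{g\in W^{\alpha,2}[0,1]:\ \textstyle\int g=\int g\ell=0,\ \ \|g\|_2^2+\|g^{(\alpha)}\|_2^2\le1\Big\}.$$

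We observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\quad i\le n,\qquad f(\mathbf x)=\sum_{j=1}^d\{\beta_j\ell(x_j)+g_j(x_j)\},\tag{3}$$

with $\beta_j\in\mathbb R$ and $g_j\in\mathcal G$. Put $\mathcal I_N=\{j:g_j\ne0\}$ and $\mathcal I_L=\{j:g_j=0,\beta_j\ne0\}$. The remaining indices form $\mathcal I_O$. The class $\mathcal F(a,r)$ consists of the functions (3) with

$$|\mathcal I_L|=s_L\ge1,\quad|\mathcal I_N|=s_N\ge1,\quad\min_{j\in\mathcal I_L}|\beta_j|\ge a,\quad\min_{j\in\mathcal I_N}\|g_j\|_2\ge r.$$

For $\bullet\in\{L,N\}$ and a selected set $\hat{\mathcal I}$, define

$$\mathrm{FDR}_\bullet=\mathbb E\frac{|\hat{\mathcal I}\setminus\mathcal I_\bullet|}{|\hat{\mathcal I}|\vee1},\qquad\mathrm{Power}_\bullet=\mathbb E\frac{|\hat{\mathcal I}\cap\mathcal I_\bullet|}{s_\bullet},$$

$$\mathcal R_\bullet=\inf_{\hat{\mathcal I}}\sup_{f\in\mathcal F(a,r)}\{\mathrm{FDR}_\bullet+1-\mathrm{Power}_\bullet\}.$$

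The infimum includes randomized procedures. Selecting nothing shows that $\mathcal R_\bullet\le1$.

**Assumption 1 (Design and noise).** *The $x_{ij}$ are uniform on $[0,1]$, the $\varepsilon_i$ are standard normal, and all are independent.*

**Assumption 2 (Growth).** *For constants $\gamma>1$, $\rho,\nu\in[0,1)$, $u\in\mathbb R$ and $w>0$,*

$$d=n^{\gamma+o(1)},\quad s_L/n\to\rho,\quad s_N=n^{\nu+o(1)},\quad a=n^{-u+o(1)},\quad r=n^{-w+o(1)}.$$

### Critical Exponents

The two factors in (2) are $n^{\lambda+o(1)}$ and $n^{\mu+o(1)}$, where

$$\lambda=\frac{2\rho(\gamma-1)}{1-\rho},\qquad\mu=\max\{(2\alpha+1)\nu-2\alpha,\,0\}.$$

The thresholds will be

$$u^*=\frac{1-\lambda-\mu}2,\qquad w_0=\frac{2\alpha(1-\lambda-\mu)}{4\alpha+1},\qquad w_1=\frac{2\alpha(1-\mu)}{4\alpha+1}.$$

### Algorithm

**Algorithm 1.** The input is the data, the parameters of the class and a small constant $c>0$.

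1. Split the sample into $\mathcal D_1$ and $\mathcal D_2$, each of size $n_1=\lfloor n/\log n\rfloor$, and $\mathcal D_0$, of size $n_0=n-2n_1$.
2. Search the functions (3) with at most $s=s_L+s_N$ active variables, of which at most $s_N$ are nonlinear. Let $\hat f$ be one whose mean squared residual on $\mathcal D_0$ is at most $4$, or zero if there is none. Put $z_i=y_i-\hat f(\mathbf x_i)$.
3. Set $\tau^2=n^{\mu+c}$ if $u<u^*$, and $\tau^2=n^{\lambda+\mu+c}$ otherwise. Set $K=\lceil(n_1/\tau^2)^{2/(4\alpha+1)}\rceil$ and $r_0^2=\tau^2\sqrt K/n_1$.
4. Consider the piecewise polynomials of degree less than $\alpha$ on $K$ equal cells that are orthogonal to $1$ and $\ell$. Let the vector $\mathbf e$ list an orthonormal basis of this space. For $k=1,2$, compute
$$\beta_j^+=\hat\beta_j+\frac1{n_1}\sum_{i\in\mathcal D_1}z_i\ell(x_{ij}),\qquad\theta_j^{(k)}=\int\hat g_j\mathbf e+\frac1{n_1}\sum_{i\in\mathcal D_k}z_i\mathbf e(x_{ij}).$$
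5. Output $\hat{\mathcal I}_N=\{j:\langle\theta_j^{(1)},\theta_j^{(2)}\rangle>n^cr_0^2\}$ and $\hat{\mathcal I}_L=\{j\notin\hat{\mathcal I}_N:|\beta_j^+|>a/2\}$.

For a knockoff version, append $d$ independent uniform columns and run Algorithm 1 with the $2d$ columns in uniformly random order. Put $\Delta_j^\bullet=\mathbf 1(j\in\hat{\mathcal I}_\bullet)-\mathbf 1(j+d\in\hat{\mathcal I}_\bullet)$. At level $q$, return $\{j:\Delta_j^\bullet=1\}$ if

$$1+\#\{j:\Delta_j^\bullet=-1\}\le q\,\#\{j:\Delta_j^\bullet=1\},$$

and the empty set otherwise.

## Theoretical Analysis

Assumptions 1 and 2 hold throughout. The proofs are in the Appendix.

### Lower Bound Analysis

**Theorem 1 (Limits of structure discovery).**

*i) If $u>u^*$, then $\mathcal R_L\to1$.*

*ii) If $w>w_1$, or if $u>u^*$ and $w>w_0$, then $\mathcal R_N\to1$.*

**Remark 1.** In these regions, a procedure with FDR at most $q$ on the class has worst-case power at most $q+o(1)$. The same power is obtained by ignoring the data and selecting everything with probability $q$.

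The main tool for part ii) is the next lemma. Write $H(p)=-\int p\log p$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma 1 (Entropy implies smoothness).** *Let $\eta$ have a bounded density $p_0$ on $\mathbb R^n$ and a finite second moment. Let $v_1,\dots,v_m$ have i.i.d. coordinates distributed as $\ell(x_{11})$, and let $\xi_1,\dots,\xi_m$ be standard normal, with all these variables independent. For $b>0$, let $p_m$ be the density of $\eta+b\sum_k\xi_kv_k$ given the $v_k$, and put $D=\mathbb EH(p_m)-H(p_0)$.*

*For every $2\le L\le m$ there is a function $\bar p\in W^{2,1}(\mathbb R^n)$, determined by $p_0$ and the $v_k$, such that*

$$\mathbb E\|p_m-\bar p\|_1\le\frac{D/m+C}{\log L},\qquad\int\|\nabla^2\bar p\|_F\le\frac{4L^6}{b^2},$$

*where $C$ is an absolute constant.*

**Remark 2.** The added Gaussian noise spans at most $m$ dimensions, and we will take $m$ to be a small fraction of $n$. The conclusion nevertheless controls the whole Hessian.

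### Power Analysis

**Theorem 2 (Attainment).** *For sufficiently small $c$, the output of Algorithm 1 satisfies the following with probability tending to one, uniformly over $\mathcal F(a,r)$.*

*i) If $u<u^*$, then $\mathcal I_L\subseteq\hat{\mathcal I}_L\subseteq\mathcal I_L\cup\mathcal I_N$.*

*ii) If $w<w_0$, or if $u<u^*$ and $w<w_1$, then $\hat{\mathcal I}_N=\mathcal I_N$.*

*Hence $\mathcal R_N\to0$ in case ii). In case i), $\mathcal R_L\to0$ if $s_N=o(s_L)$, which is automatic for $\rho>0$, or if the condition in ii) also holds.*

*The knockoff version has the same properties if $s_L,s_N\ge1/q$. For every $n$, the expected proportion of variables from $\mathcal I_O$ in each of its two outputs is at most $q$.*

**Remark 3.** The nonlinear exponent is thus $w_1$ when the slopes are above $n^{-u^*}$, and $w_0$ when they may be below it. If $\lambda+\mu\ge1$ and $u>u^*$, nonlinear discovery fails for every $w>0$. The case $\lambda=\mu=0$ recovers the exponent known from white noise models.

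Substituting $u=1/2$ and $w=\alpha/(2\alpha+1)$ gives the range of the KI-LAND signal condition.

**Corollary 1.** *Let $a$ and $r$ equal the levels (1), up to factors $n^{o(1)}$. Then $\mathcal R_L\to1$ whenever $\lambda+\mu>0$. Moreover, $\mathcal R_N\to0$ if $\lambda+\mu<1/(4\alpha+2)$, and $\mathcal R_N\to1$ if $\lambda+\mu>1/(4\alpha+2)$.*

**Remark 4.** We do not verify the sample incoherence conditions of Wang et al. (2025), so Corollary 1 is not a counterexample to their theorem. It bounds what any weakening of those conditions, or any other procedure, can achieve with independent covariates.

## Examples

Take $\alpha=2$ and $d=n^2$. Up to logarithms, the levels (1) are $n^{-1/2}$ and $n^{-2/5}$.

| $s_L$ | $s_N$ | Linear threshold | Nonlinear threshold, $u<u^*$ | Nonlinear threshold, $u>u^*$ |
|---|---|---|---|---|
| $n^{0.9}$ | $n^{0.5}$ | $n^{-1/2}$ | $n^{-4/9}$ | $n^{-4/9}$ |
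| $n^{0.9}$ | $n^{0.85}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $n/5$ | $n^{0.5}$ | $n^{-1/4}$ | $n^{-4/9}$ | $n^{-2/9}$ |
| $n/5$ | $n^{0.85}$ | $n^{-1/8}$ | $n^{-1/3}$ | $n^{-1/9}$ |

Table 1: Signal thresholds, up to factors $n^{o(1)}$.

At the levels (1), with few nonlinear variables, nonlinear discovery is possible for $\rho<1/21$ and impossible for $\rho>1/21$. When $\rho=0$, the corresponding boundary is $\nu=41/50$.

## Conclusion

Under independent uniform design, the linear and nonlinear parts of a PLM with many active variables cannot be analyzed separately. Their costs multiply, and the strength of the slopes decides which nonlinear threshold applies. Our results do not cover logarithmic factors, the boundary exponents, dependent designs or superpolynomial $d$. Algorithm 1 uses the class parameters and an exhaustive search, and we make no claim about polynomial-time procedures.

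## Appendix

We write $|\cdot|$ for the Euclidean norm, $X$ for the design, and $X_j=(\ell(x_{ij}))_{i\le n}$. Outside the proof of Lemma 1, $n$ is large and the constants $C$ may depend on the fixed parameters. Besides textbook inequalities, we use three facts.

* **(F1)** If $U_i$ are independent with densities at most $1$ and $|z|=1$, then $\sum z_iU_i$ has density at most $\sqrt2$ (Rudelson and Vershynin 2015).
* **(F2)** The class $\mathcal G$ has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-1/\alpha}$ (Birman and Solomjak 1967).
* **(F3)** If $\Gamma_j$ are independent positive semidefinite $n\times n$ matrices of norm at most $R$, and $\sum\mathbb E\Gamma_j\succeq tI$, then $\sum\Gamma_j\succeq tI/2$ with probability at least $1-ne^{-t/(8R)}$ (Tropp 2012).

### Proof of Lemma 1

The idea that slow entropy growth under convolution forces regularity appears, in another form, in Hochman (2014). Here we show that each convolution either raises the entropy substantially or lets us remove a smooth piece of mass.

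**Construction.** Let $Q_k\phi(y)=\mathbb E_\xi\phi(y-b\xi v_k)$ and $\Omega=L^3/b$. Start from $\psi_0=p_0$. Given $\psi_{k-1}\ge0$, put

$$\phi_k=Q_k\sqrt{\psi_{k-1}}.$$

Let $\tilde\phi_k$ be the Fourier projection of $\phi_k$ onto $\{|\omega|\le\Omega\}$, and let $\epsilon_k=\|\phi_k-\tilde\phi_k\|_2^2$. If $L^2\epsilon_k\le\|\phi_k\|_2^2$, set $\pi_k=\phi_k^2$ and $\tilde\pi_k=\tilde\phi_k^2$. Otherwise set $\pi_k=\tilde\pi_k=0$. Finally, put $\psi_k=Q_k\psi_{k-1}-\pi_k$, which is nonnegative by Jensen's inequality.

The masses $W_k=\int\psi_k$ are nonincreasing, $W_m+\sum_k\int\pi_k=1$, and

$$p_m=\psi_m+\sum_kQ_m\cdots Q_{k+1}\pi_k.\tag{4}$$

Define $\bar p=\sum_kQ_m\cdots Q_{k+1}\tilde\pi_k$.

**Smoothness.** By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int\|\nabla^2(\tilde\phi_k^2)\|_F\le2\|\tilde\phi_k\|_2\|\nabla^2\tilde\phi_k\|_2+2\|\nabla\tilde\phi_k\|_2^2\le4\Omega^2\|\phi_k\|_2^2.$$

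Convolution with a probability measure does not increase the left side. Summing over the $k$ with $\pi_k\neq0$ gives the Hessian bound.

For these $k$ we also have $\|\pi_k-\tilde\pi_k\|_1\le2\|\phi_k\|_2\sqrt{\epsilon_k}\le(2/L)\int\pi_k$. Hence

$$\|p_m-\bar p\|_1\le W_m+2/L.\tag{5}$$

**The size of the $\phi_k$.** The Fourier multiplier of $Q_k$ is $e^{-b^2\langle v_k,\omega\rangle^2/2}$. By (F1), its square has expectation at most $C/(b|\omega|)$. Since $\psi_{k-1}$ is independent of $v_k$, we get $\mathbb E\epsilon_k\le C/L^3$. By construction $\|\phi_k\|_2^2\le\int\pi_k+L^2\epsilon_k$, so

$$\mathbb E\sum_k\|\phi_k\|_2^2\le1+Cm/L.\tag{6}$$

**Entropy gains.** All functions whose entropy we take are bounded and have finite mass and second moment, so their entropies are finite. Let $U$ have a probability density $\psi$, and put $U'=U+b\xi v_k$. With $v_k$ fixed, Jensen's inequality gives

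$$e^{-\{H(Q_k\psi)-H(\psi)\}/2}\le\mathbb E\sqrt{\frac{Q_k\psi(U')}{\psi(U)}}=\int(Q_k\sqrt\psi)\sqrt{Q_k\psi}\le\|Q_k\sqrt\psi\|_2.$$

In particular, $Q_k$ never decreases $H$. Apply this bound to $\psi_{k-1}/W_{k-1}$ and use $\log x\ge1-1/x$:

$$H(Q_k\psi_{k-1})-H(\psi_{k-1})\ge W_{k-1}\log\frac{W_{k-1}}{\|\phi_k\|_2^2}\ge W_m\log L-L\|\phi_k\|_2^2.\tag{7}$$

The outer inequality is trivial if $W_{k-1}=0$.

Since $-x\log x$ is subadditive, $H(Q_k\psi_{k-1})\le H(\psi_k)+H(\pi_k)$. The left sides of (7) therefore sum to at most

$$H(\psi_m)+\sum_kH(Q_m\cdots Q_{k+1}\pi_k)-H(p_0)\le H(p_m)-H(p_0)+\log(m+1).$$

The last step applies concavity of $-x\log x$ pointwise to the $m+1$ terms of (4). Taking expectations and using (6),

$$m\log L\cdot\mathbb EW_m\le D+\log(m+1)+L+Cm.$$

Together with (5) and $L\le m$, this proves the lemma. ∎

### Proof of Theorem 1

**Step 1: reduction to lists.** Consider a prior under which $f\in\mathcal F(a,r)$ with probability $1-o(1)$. Suppose there are $(1-o(1))s_\bullet$ fixed disjoint blocks of columns such that, on this event, block $l$ contains exactly one member $J_l$ of $\mathcal I_\bullet$. We claim that $\mathcal R_\bullet\to1$ if, for each fixed $A$,

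$$\max_l\sup_{\hat S}\mathbb P(J_l\in\hat S)\to0,\tag{8}$$

where $\hat S$ ranges over data-dependent sets of size at most $A$.

Indeed, at most $|\hat{\mathcal I}|/A$ blocks contain more than $A$ selected variables. On the event $f\in\mathcal F(a,r)$, the number $T$ of true discoveries is thus at most $|\hat{\mathcal I}|/A+N$. Here $N$ counts the true discoveries outside those blocks, and (8) gives $\mathbb EN=o(s_\bullet)$ on this event. Either $T\le2N$, or the false discovery proportion FDP is at least $1-2/A$. In both cases

$$T/s_\bullet\le\mathrm{FDP}+2/A+2N/s_\bullet.$$

Take expectations, then let $n\to\infty$ and $A\to\infty$.

**Step 2: rough components act as noise.** With independent standard normal coefficients, let

$$G_K(x)=\vartheta_K\sum_{l=1}^K\sqrt2\,(\xi_l\cos2\pi lx+\xi_l'\sin2\pi lx),\qquad\vartheta_K=c_0K^{-\alpha-1/2}.$$

Its nonlinear part is $G_K-(\int G_K\ell)\ell$. The squared $L^2$ norm of this part lies between variables distributed as $\vartheta_K^2\chi^2_{2K-1}$ and $\vartheta_K^2\chi^2_{2K}$. For a small constant $c_0$, with probability at least $1-Ce^{-K/C}$, this part belongs to $\frac12\mathcal G$ and has norm in $[c_0K^{-\alpha},2c_0K^{-\alpha}]$.

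Given column $j$, the vector $(G_K(x_{ij}))_i$ is $N(0,\vartheta_K^2\Gamma_j)$, where

$$(\Gamma_j)_{ii'}=2\sum_{l=1}^K\cos2\pi l(x_{ij}-x_{i'j}).$$

The diagonal entries equal $2K$. The entries above the diagonal are centered and uncorrelated, with variance $2K$. Hence, for a fixed symmetric matrix $F$,

$$\mathbb E|\langle\Gamma_j-2KI,F\rangle|\le2\sqrt K\,\|F\|_F.\tag{9}$$

Fix a nonzero $g_*\in\frac12\mathcal G$. If $\mu=0$, put $s_0=0$ and $\sigma=1$. If $\mu>0$, put

$$s_0=\lfloor s_N/\log n\rfloor,\qquad K_0=\lceil n\log^2n/s_0\rceil\le n^{1/5},$$

and give $s_0$ fixed variables independent components $g_*+G_{K_0}$. With probability $1-o(1)$, all their nonlinear parts lie in $\mathcal G$ and have norm at least $r$.

For these variables write $\Gamma_j=\Phi_j\Phi_j^\top$, where $\Phi_j$ is the $n\times2K_0$ matrix of trigonometric features. Hoeffding's inequality for the entries of $\Phi_j^\top\Phi_j-nI$ shows that $\|\Gamma_j\|_{\rm op}\le2n$, except with probability at most $e^{-\sqrt n}$. Since always $\|\Gamma_j\|_{\rm op}\le2K_0n$, the matrices $\Gamma_j\mathbf 1(\|\Gamma_j\|_{\rm op}\le2n)$ have mean at least $K_0I$. By (F3), with probability $1-o(1)$,

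$$\vartheta_{K_0}^2\sum_j\Gamma_j\succeq\sigma^2I,\qquad\sigma^2:=\vartheta_{K_0}^2s_0K_0/2=n^{\mu+o(1)}.$$

On this event, $\varepsilon$ plus the random rough terms is distributed as $\sigma Z+Z'$. Here $Z\sim N(0,I)$, and $Z'$ is a conditionally independent Gaussian vector that can be simulated from $X$. Condition (8) concerns only the joint law of the $J_l$ and the data. We may therefore prove it with these terms replaced by $\sigma Z$, and with all deterministic components subtracted.

**Step 3: hidden slopes have nearly maximal entropy.** Suppose $u>u^*$. Fix $0<c<\min\{1,2(u-u^*)\}$, with $c<\lambda$ if $\rho>0$. Put

$$\kappa^2=\sigma^2n^{\lambda-c},\qquad b=\kappa/\sqrt n=n^{-u^*-c/2+o(1)}\ge a.$$

We use the block prior of sparse superposition codes (Joseph and Barron 2012). Take $s_L$ blocks of $M=\lfloor d/(3s_L)\rfloor\ge n^{\gamma-1+o(1)}$ unused columns. Independently, draw $J_l$ uniformly from block $l$ and $b_l$ uniformly from $[b,2b]$. Define

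$$\eta_k=\sigma Z+\sum_{l\le k}b_lX_{J_l},$$

and let $H_k$ be the conditional entropy of $\eta_k$ given $X$.

We claim that if $\rho>0$, then for some fixed $\delta\in(0,\rho)$ and $m=\lfloor\delta n\rfloor$,

$$H_{s_L-m}\ge n\log\kappa-O(n\log\log n).\tag{10}$$

Put $k=s_L-m$ and $k'=k-\lceil n/\log n\rceil$. Since $(1-\rho)\lambda/2=\rho(\gamma-1)$, a small enough $\delta$ ensures

$$(\kappa/\sigma)^{n-k'}\le M^{k'}.\tag{11}$$

Let $\beta,\beta'$ be independent copies of the slope vector of $\eta_k$, and let $R=\max(\sigma,|\beta-\beta'|)$. Given $\beta$ and $\beta'$, the vector $\sum_j(\beta_j-\beta_j')X_j+\sqrt2\sigma Z$ has i.i.d. coordinates. By (F1), their density is at most $C/R$. If $p_X$ is the density of $\eta_k$ given $X$, then $\mathbb E\int p_X^2$ is the density of this vector at zero, averaged over $\beta,\beta'$. Jensen's inequality now gives

$$H_k\ge-\log\mathbb E\int p_X^2\ge-\log\mathbb E(C/R)^n.$$

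Let $\sigma\le t<\kappa/\sqrt{\log n}$. Each block in which the two positions differ contributes at least $\kappa^2/n$ to $|\beta-\beta'|^2$. So $R\le t$ forces the positions to agree in some $k'$ blocks, and the two amplitude vectors on these blocks to be within distance $t$. A ball of radius $t$ in $\mathbb R^{k'}$ has volume at most $(Ct/\sqrt{k'})^{k'}$, and $k'\asymp n$. Hence, by (11),

$$\mathbb P(R\le t)\le C^nM^{-k'}(t/\kappa)^{k'}\le C^n(t/\kappa)^n.$$

Summing over $O(\log n)$ dyadic shells gives $\mathbb ER^{-n}\le(C\sqrt{\log n}/\kappa)^n$. This proves (10).

**Step 4: proof of i).** Use the rough components of Step 2 and all $s_L$ hidden slopes. Give $s_N-s_0$ further fixed variables the component $g_*$. The response reduces to $\eta_{s_L}$.

By symmetry, $H_k-H_{k-1}$ equals the mutual information $I(J_l,b_l;\eta_k\mid X)$ for every $l\le k$. By data processing these increments are nonincreasing in $k$, as in Kaimanovich and Vershik (1983).

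If $\rho>0$, then $\mathbb E|\eta_{s_L}|^2\le5n\kappa^2$, so $H_{s_L}\le n\log\kappa+Cn$. By (10),

$$I(J_l;\eta_{s_L}\mid X)\le(H_{s_L}-H_{s_L-m})/m=O(\log\log n).$$

If $\rho=0$, this information is at most $H_1-H_0\le\frac n2\log(1+4b^2/\sigma^2)\le2n^{-c}$. In both cases, Fano's inequality for lists gives

$$\mathbb P(J_l\in\hat S)\le\frac{I(J_l;\eta_{s_L}\mid X)+\log2}{\log(M/A)}\to0.$$

This is (8), and i) follows.

**Step 5: a smooth background.** For ii), we choose the slopes so that the linear part plus $\sigma Z$ has a conditional density $p$ given $X$, and a function $\bar p$ satisfies

$$\mathbb E\|p-\bar p\|_1\to0,\qquad\int\|\nabla^2\bar p\|_F\le B_n.\tag{12}$$

Both $p$ and $\bar p$ will depend only on the columns reserved for linear variables.

If $w>w_1$, fix the linear variables and their slopes, and subtract them. Take $\bar p=p$, the $N(0,\sigma^2I)$ density. Since $\mathbb E\|ZZ^\top-I\|_F^2=n^2+n$, (12) holds with $B_n=2n/\sigma^2=n^{1-\mu+o(1)}$.

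Otherwise $u>u^*$ and $w_0<w\le w_1$, so $\rho>0$. Use $s_L-m$ hidden slopes from Step 3. Give $m$ further fixed columns $v_1,\dots,v_m$ the slopes $b(n+\xi_k)$, with $\xi_k$ independent standard normal. These slopes all exceed $a$ with probability $1-o(1)$. After their means are subtracted, the background is

$$\eta_{s_L-m}+b\sum_k\xi_kv_k.$$

Its conditional entropy is at most $n\log\kappa+Cn$. Apply Lemma 1 with $L=n^c$, conditionally on the columns in the hidden blocks. By (10), the average of $D/m$ is $O(\log\log n)=o(\log L)$. Hence (12) holds with

$$B_n=4n^{6c}/b^2=n^{1-\lambda-\mu+7c+o(1)}.$$

**Step 6: proof of ii).** Take $s_N-s_0$ blocks of $M'=\lfloor d/(3s_N)\rfloor$ unused columns. In each block, give a uniformly chosen variable an independent component $G_K$, with $K=\lfloor(c_0/r)^{1/\alpha}\rfloor$. As $K$ grows polynomially, the full prior lies in $\mathcal F(a,r)$ with probability $1-o(1)$.

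Fix one of these blocks. Reveal and subtract the components in the others. If the chosen variable is $j$, the response has conditional density $P_j=p*N(0,\vartheta_K^2\Gamma_j)$. We compare it with $P_0=p*N(0,2K\vartheta_K^2I)$, which does not depend on $j$.

For covariance matrices $\Sigma_0,\Sigma_1$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$, taking Fourier transforms verifies

$$\bar p*N(0,\Sigma_1)-\bar p*N(0,\Sigma_0)=\frac12\int_0^1\langle\Sigma_1-\Sigma_0,\nabla^2\bar p\rangle*N(0,\Sigma_t)\,dt.$$

The matrix $\Gamma_j$ is independent of $\bar p$, so (9) and (12) yield

$$\mathbb E\|P_j-P_0\|_1\le2\,\mathbb E\|p-\bar p\|_1+\vartheta_K^2\sqrt K\,B_n.$$

Here $\vartheta_K^2\sqrt K=n^{-w(4\alpha+1)/(2\alpha)+o(1)}$. The right side tends to zero in both cases of Step 5, provided that $c$ is small enough in the second. A list of size $A$ therefore contains the chosen variable with probability at most $A/M'+o(1)\to0$. This is (8), and ii) follows. ∎

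### Proof of Theorem 2

Let $\|\cdot\|_{n_0}$ be the empirical $L^2$ norm on $\mathcal D_0$, and put $V=1+s_N^{2\alpha+1}n^{-2\alpha}=n^{\mu+o(1)}$. Let $\mathfrak S$ be a family of $s$-element sets of variables. Write $\mathcal F_{\mathfrak S}$ for the functions (3) that have at most $s_N$ nonlinear variables and whose active variables lie in a member of $\mathfrak S$.

**Lemma 2.** *Fix $f\in\mathcal F(a,r)$ and a nonrandom family $\mathfrak S$. With probability $1-o(1)$, uniformly in $f$ and $\mathfrak S$, every $f'\in\mathcal F_{\mathfrak S}$ with $\|f'-f\|_{n_0}\le4$ satisfies*

$$\|f'-f\|_2^2\le CV|\mathfrak S|^{2/(n_0-s)}.$$

*Proof.* **Discretization.** Put $\delta=(s_N/n)^\alpha$ and $\mathcal H=\{h\in2\mathcal G:\|h\|_\infty\le\delta\}$. For a unit vector $z\in\mathbb R^{n_0}$, the variables

$$U_j=\sup_{h\in\mathcal H}\sum_iz_ih(x_{ij})$$

are independent. Dudley's bound and (F2) give $\mathbb EU_j\le C\delta^{1-1/(2\alpha)}=C\delta\sqrt{n/s_N}$. By bounded differences, $U_j-\mathbb EU_j$ is sub-Gaussian with variance proxy $\delta^2$.

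Take a union bound over a $\frac12$-net of the sphere and over the $e^{o(n)}$ index sets $S$ of size $s_N$. With probability $1-o(1)$, for all such $S$ and all $h_j\in\mathcal H$,

$$\Big\|\sum_{j\in S}h_j(x_j)\Big\|_{n_0}\le C\delta\sqrt{s_N}\le C\sqrt V.$$

Round the nonlinear components of $f'$ to a $\delta$-net in $\mathcal G$. Round its slopes to adjacent points of $\sqrt{V/n}\,\mathbb Z$. Independent unbiased rounding of the slopes has expected squared empirical error at most $3V$, so some rounding achieves this bound. We obtain a net function $f''$ within $C\sqrt V$ of $f'$ in both the empirical and the $L^2$ norm. In particular $\|f''-f\|_{n_0}\le t$, where $t=C_1\sqrt V$ for a large constant $C_1$.

**Small-ball bound.** Fix a net function, and write $h=f''-f=\sum_jh_j(x_j)$, with $h_j=b_j\ell+\phi_j$ and $\phi_j\in2\mathcal G$. Since $\alpha\ge2$, a constant $B\ge2$ bounds all $|\phi_j|$ and $|\phi_j'|$.

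If $|b_j|\ge B$, then $h_j$ is monotone and $h_j(x_j)/\|h_j\|_2$ has density at most $1$. So (F1) applies to the sum of these terms. The remaining terms are bounded by $3B$, so the Berry–Esseen theorem applies to their sum. The two sums are independent, and one of them carries at least half the variance.

Consequently, $h$ falls in any interval of length $t$ with probability at most $Ct/\|h\|_2$. It follows that

$$\mathbb P(\|h\|_{n_0}\le t)\le\big(e\,\mathbb Ee^{-h^2/t^2}\big)^{n_0}\le(Ct/\|h\|_2)^{n_0}.$$

**Counting.** For each member of $\mathfrak S$, (F2) leaves at most $C^n$ choices for the nonlinear part. For $R\ge t$, a volume comparison leaves at most $C^n(R/t)^s$ slope vectors with $\|f''-f\|_2\le R$. So the probability that some net function with $R/2<\|f''-f\|_2\le R$ has $\|f''-f\|_{n_0}\le t$ is at most

$$|\mathfrak S|\,C^n(t/R)^{n_0-s}.$$

Since $n_0-s\asymp n$, the sum over dyadic $R\ge C_2t|\mathfrak S|^{1/(n_0-s)}$ tends to zero for a large constant $C_2$. ∎

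**The pilot fit.** With probability $1-o(1)$ we have $\|\varepsilon\|_{n_0}\le2$, and hence $\|\hat f-f\|_{n_0}\le4$. Apply Lemma 2 to all $\binom ds$ supports. Since $\log\binom ds=(\rho(\gamma-1)+o(1))n\log n$,

$$\|\hat f-f\|_2^2\le n^{\lambda+\mu+o(1)}.$$

Suppose $u<u^*$. Each linear variable omitted by $\hat f$ contributes at least $a^2$ to this error, so at most $k=n^{1-(u^*-u)}$ are omitted. The supports that omit at most $k$ members of $\mathcal I_L$ form a nonrandom family of size at most $(d+1)^{2k+s_N}=e^{o(n)}$. A second application of Lemma 2 gives $\|\hat f-f\|_2^2\le CV$.

In every case, therefore, $1+\|\hat f-f\|_2^2\le\tau^2$ with probability $1-o(1)$. We condition on $\mathcal D_0$ and on this event.

**The tests.** Every component of $f-\hat f$ is bounded by $C\tau$. For $i\notin\mathcal D_0$ and fixed $p\ge2$, Rosenthal's inequality gives $\mathbb E(|z_i|^p\mid x_{ij})\le C_p\tau^p$.

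Put $\theta_j=\int g_j\mathbf e$. The errors $\beta_j^+-\beta_j$ and $\zeta_j^{(k)}=\theta_j^{(k)}-\theta_j$ are centered. A function of unit norm in the span of $\mathbf e$ is bounded by $C\sqrt K$, and $K\le n_1$. Rosenthal's inequality therefore gives, for any fixed vector $v$,

$$\|\beta_j^+-\beta_j\|_{L^p}\le\frac{C_p\tau}{\sqrt{n_1}},\qquad\|\langle v,\zeta_j^{(k)}\rangle\|_{L^p}\le\frac{C_p\tau|v|}{\sqrt{n_1}}.$$

The vectors $\zeta_j^{(1)}$ and $\zeta_j^{(2)}$ are independent and have at most $\alpha K$ coordinates. Hence $\|\langle\zeta_j^{(1)},\zeta_j^{(2)}\rangle\|_{L^p}\le C_pr_0^2$. Take $p$ large, and use Markov's inequality with a union bound. With probability $1-o(1)$, for all $j$,

$$|\beta_j^+-\beta_j|\le\frac{n^c\tau}{\sqrt{n_1}},\qquad\Big|\langle\theta_j^{(1)},\theta_j^{(2)}\rangle-|\theta_j|^2\Big|\le n^{c/2}(r_0|\theta_j|+r_0^2).\tag{13}$$

The second bound gives $\hat{\mathcal I}_N\subseteq\mathcal I_N$. If $u<u^*$ and $c$ is small, the first bound is less than $a/2$. This proves i).

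Piecewise polynomial approximation gives $|\theta_j|\ge\|g_j\|_2-CK^{-\alpha}$, and $K^{-\alpha}\le r_0$. Under the hypothesis of ii), $r\ge2n^cr_0$ for small $c$. Thus $|\theta_j|\ge n^cr_0$ for every $j\in\mathcal I_N$, and (13) shows that $j$ is selected. This proves ii). The statements about $\mathcal R_L$ and $\mathcal R_N$ follow.

**The knockoff version.** Replacing $d$ by $2d$ changes no exponent. Under the condition in i) or ii), with probability $1-o(1)$, the corresponding set contains no appended column and at least $s_\bullet\ge1/q$ original ones. The filter then returns it unchanged.

The appended columns are exact model-X knockoffs. The random ordering makes the law of the output equivariant under column swaps, so the law of $\Delta^\bullet$ is invariant under sign changes on $\mathcal I_O$. The knockoff+ theorem (Barber and Candès 2015; Candès et al. 2018) states that this invariance bounds the expected proportion of selected variables from $\mathcal I_O$ by $q$. ∎
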